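# A Cube-Root Law for the Sample Complexity of SGD on Wide Networks with Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** SGD on a two-layer Leaky ReLU network learns linearly separable data from a number of examples that does not grow with the width, provided the initial weights are small. We ask how many examples it needs when they are large. For wide networks trained with the hinge loss from a Gaussian initialization of scale $\rho$, we show that the worst-case sample complexity is $\tilde\Theta(\|w^*\|^2\rho^{1/3})$, where $1/\|w^*\|$ is the margin of the data. The upper bound is independent of the dimension and holds for all learning rates $\eta\le1$. In the same setting, compression gives the factor $\rho/\eta$ and margin bounds give $\rho^2$. For the lower bound we construct data of constant dimension and constant margin on which, with constant probability, SGD reaches zero training loss and 99% test error. A narrow network trained in the same way on the same data generalizes.

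## 1 Introduction

An over-parameterized network has many global minima, and its test error depends on which one the optimizer reaches. Brutzkus et al. (2018) identified a setting in which this choice can be analyzed. For linearly separable data, SGD on a two-layer Leaky ReLU network stops after a number of updates that is independent of the width. Its output is therefore determined by a few examples, and it generalizes.

That argument uses a small initialization. Large initial weights force SGD to make many updates, as the same paper shows. However, slow convergence need not mean poor generalization. On one hand, the random initial function becomes large compared with the margin of the hinge loss, and SGD might correct it only near the training points. On the other hand, the data is as simple as it can be, and every update still moves every neuron towards the true separator.

In this work we determine the statistical cost of a large initialization for wide networks. The cost is unbounded, so the inductive bias of SGD does not by itself prevent overfitting on linearly separable data. It is also much smaller than the number of updates or the distance travelled would suggest: the sample complexity grows as the cube root of the scale.

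## 2 Problem Formulation

We use the model of Brutzkus et al. (2018) and change only the initialization. A distribution $\mathcal D$ on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{\pm1\}$ satisfies $y\langle w^*,x\rangle\ge1$ almost surely. The training set $S$ consists of $n$ independent examples. The network is
$$f_W(x)=\frac1{\sqrt{2k}}\sum_{j=1}^{2k}a_j\,\sigma(\langle w_j,x\rangle),\qquad \sigma(z)=\max\{\alpha z,z\},\quad 0<\alpha<1,$$
where $a_j=1$ for $j\le k$ and $a_j=-1$ for $j>k$. Only $W$ is trained. We set $\sigma'(0)=1$ and $\beta=\|w^*\|/\alpha$.

The entries of the initial matrix are independent $\mathcal N(0,\rho^2)$ variables, with $\rho\ge1$. The value $\rho=1$ is the usual initialization of the neural tangent kernel literature. SGD minimizes the hinge loss with learning rate $0<\eta\le1$. It draws $(x,y)$ uniformly from $S$ and, if $yf_W(x)<1$, makes the *non-zero update* $W\leftarrow W+\eta y\nabla f_W(x)$. Gradients are taken with respect to $W$. The *test error* is $\mathbb P_{\mathcal D}(yf_W(x)\le0)$ at the final $W$.

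Since $\sigma$ is homogeneous, we may divide the weights by $\rho$. **All proofs use these rescaled weights.** SGD then starts from a standard Gaussian matrix $G$ with rows $g_j$, and follows the rule
$$W\leftarrow W+h\,y\nabla f_W(x)\quad\text{if } yf_W(x)<\mu,\qquad\text{where }\ \mu=1/\rho,\quad h=\eta/\rho\le\mu .$$

For fixed $\alpha$ and $\eta$, the *sample complexity* $n^*(B,\rho)$ is the least $n_0$ with the following property. For every $n\ge n_0$ and all sufficiently large $k$, the expected test error is at most $1/4$, in every dimension and for every distribution with $\|w^*\|\le B$. Logarithms are natural.

## 3 Main Result

Our main result (Corollary 5) is that for every fixed $\alpha$, every $\eta\le1$, and all large $B$ and $\rho$,
$$n^*(B,\rho)=\tilde\Theta\big(B^2\rho^{1/3}\big).$$

First, we show that once the width exceeds a polynomial threshold, the test error is
$$\tilde O\Bigg(\frac{\|w^*\|}{\alpha}\sqrt{\frac{\rho^{1/3}}{n}}\Bigg)$$
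(Theorem 3). The bound involves neither $k$, $d$ nor $\eta$. It is non-vacuous even when SGD makes far more updates than there are examples.

Second, we show that the exponent cannot be lowered. When $\rho\ge n^3\log^5n$ and $k\ge n^6\log^{10}n$, there is a distribution of constant dimension and constant margin on which, with probability at least $0.4$, SGD converges to a global minimum with test error at least $0.99$ (Theorem 4). In constant dimension, every consistent linear classifier generalizes, and so does every consistent narrow network. The failure is thus caused by the additional neurons (Remark 6).

Section 4 reviews earlier work. Section 5 describes the trajectory of SGD, Section 6 gives the two bounds, and Section 7 concludes. Complete proofs are in the Appendix.

## 4 Related Work

The bound of Brutzkus et al. (2018) has a term proportional to the initial norm of a neuron divided by its output weight. In our setting this term has order $\rho\sqrt{kd}/\eta$, so it gives no guarantee for wide networks. Their lower bound concerns the number of updates, whereas ours concerns the test error. Frei et al. (2021) allow label noise and any initialization. They bound the error of some iterate of one-pass SGD, with a sample size that grows linearly in the norm of the initial matrix. Karhadkar et al. (2024) prove harmful overfitting for Leaky ReLU networks on high-dimensional data with a weak signal. Our example has constant dimension and margin.

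Wide networks are described by the neural tangent kernel (Jacot et al., 2018). Cao and Gu (2019) and Ji and Telgarsky (2020) derive generalization bounds from this description at the standard scale. Proposition 1 below is an argument of that type, and we do not regard it as new. Combined with the usual compression and margin bounds, it gives sample complexity $\tilde O(\beta^2\min\{\rho/\eta,\rho^2\})$. We know of no better earlier bound, and of no earlier lower bound that grows with $\rho$.

Chizat et al. (2019) and Woodworth et al. (2020) study large initializations whose initial output vanishes. Zhang et al. (2020) and Chen et al. (2024) show that a non-zero random initial output harms kernel regression. The work closest to our question is that of Mehta et al. (2021). They note that scaling the initialization is equivalent to shrinking the hinge margin. In experiments, they observe complete memorization with sine activations and a limited loss of accuracy with ReLU. We prove that a homogeneous activation can also memorize completely, and we find the scale at which this begins.

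Our proofs borrow several tools. The upper bound uses Hermite expansions of network kernels (Daniely et al., 2016), Maurey's sampling lemma (Pisier, 1981), and a two-stage cover of kernel expansions as in Williamson et al. (2000). For hyperplanes through the origin, Lemma 2 follows from results of Klivans and Swartz (2011) and McCoy and Tropp (2014). The lower bound views SGD as an approximate form of kernel herding (Chen et al., 2010). It uses equilibrium measures from potential theory (Saff and Totik, 1997) and the suffix-averaging argument of Shamir and Zhang (2013).

## 5 Convergence Analysis

Let $K(x,x')=\langle x,x'\rangle\,\mathbb E[\sigma'(\langle g,x\rangle)\sigma'(\langle g,x'\rangle)]$, where $g$ is a standard Gaussian vector. This kernel is positive semidefinite. For unit vectors at angle $\vartheta$,
$$K(x,x')=(\kappa_0-\kappa_1\vartheta)\cos\vartheta,\qquad \kappa_0=\frac{1+\alpha^2}2,\quad \kappa_1=\frac{(1-\alpha)^2}{2\pi}.\tag{1}$$
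Let $W_t$ be the weights after $t$ non-zero updates, made on $(x^{(1)},y^{(1)}),\dots,(x^{(t)},y^{(t)})$. Define
$$F_t(x)=f_G(x)+h\sum_{s\le t}y^{(s)}K(x,x^{(s)}).$$

**Proposition 1.** *Fix a list $X$ of $p$ examples separated by $w^*$, and let $\delta\in(0,1)$. Put $\ell=\log(8p^2/\delta)$ and $\Lambda=8\beta^2\sqrt\ell$, and assume $k\ge2\Lambda^4$. With probability at least $1-\delta$ over $G$, every run of SGD on examples from $X$ makes at most $\Lambda/h$ non-zero updates, and*
$$|f_{W_t}(x)-F_t(x)|\le 4\Lambda^2/\sqrt k\qquad\text{for all }t\text{ and all }x\in X.$$

The proof is in Section A.1. An example with positive loss causes a non-zero update when it is drawn. Hence, on this event, SGD almost surely ends at zero training loss.

## 6 Generalization

The following heuristic, which is not used in the proofs, explains the exponent. Suppose that $n$ training points lie along a curve at spacing $s$ and share the total update weight $\Lambda=\tilde O(1)$. By (1), the kernel has a kink on the diagonal. Each training point can therefore rise above the nearby test points by about $s/n$. Memorization requires this height to exceed the margin $1/\rho$. It must also exceed the random roughness of $f_G$ at scale $s$, which is $s^{3/2}$. Both conditions can hold only if $\rho\gtrsim n^3$.

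### 6.1 Upper Bound

To exploit the randomness of $f_G$, we use the fact that a ball with a Gaussian center realizes few sign patterns, whatever the dimension.

**Lemma 2.** *Fix vectors $v_1,\dots,v_p$ in a Euclidean space, reals $t_1,\dots,t_p$, and $s>0$. Let $\gamma$ be a standard Gaussian vector. The expected number of sets of the form $\{i:\langle\theta,v_i\rangle<t_i\}$ with $\|\theta-\gamma\|\le s$ is at most $\exp(5(ps)^{2/3})$.*

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $n\ge2$, $\delta\in(0,1)$ and $k\ge C(\beta\rho n/\delta)^8$. With probability at least $1-\delta$, SGD converges to a global minimum with test error at most*
$$C\,\frac{\|w^*\|}{\alpha}\sqrt{\frac{\rho^{1/3}}n}\;\log^{5/4}\frac n\delta .$$

Both proofs are in Section A.2. The idea is to split the power series of $K$ at a degree $L$. The part of $F_t-f_G$ of high degree is small, and it can be covered at resolution $\mu$ with entropy about $\rho L^{-1/2}$. The part of low degree is too large to be covered at that resolution. However, it amounts to a shift of the Gaussian vector that generates $f_G$. Lemma 2 and a sparse approximation of the shift show that it costs about $L^{1/4}$ examples, with no reference to the margin. The choice $L\approx\rho^{4/3}$ balances the two costs.

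### 6.2 Lower Bound

**Theorem 4.** *For every $\alpha\in(0,1)$ there are constants $d_0,B_0,n_0$ such that, for every $n\ge n_0$, some distribution $\mathcal D_n$ in dimension $d_0$ with $\|w^*\|\le B_0$ has the following property. Suppose that*
$$\rho\ge n^3\log^5n,\qquad k\ge n^6\log^{10}n,\qquad 0<\eta\le1,$$
*and that the size of the training set is between $n/2$ and $2n$. Then with probability at least $0.4$, SGD converges to a global minimum $W$ with $\mathbb P_{\mathcal D_n}(yf_W(x)<0)\ge0.99$.*

We outline the proof, which appears in Section A.2.3. The positive class is uniform on $400n$ points of a small circle. The negative class consists of a constant number of points, each of probability $O(1/n)$. Updates on negative points lower the function on the whole circle. SGD responds by raising it at the training points where it is lowest.

We show that this process levels the function, so that almost all training points end very close to the threshold $\mu$. Between consecutive training points the function is strictly convex along the circle, and it dips below zero. The main difficulty is to prove this for the last iterate while losing only logarithmic factors.

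Placing copies of $\mathcal D_n$ in orthogonal subspaces gives the dependence on the margin.

**Corollary 5.** *For every $\alpha\in(0,1)$ there are $c,C>0$ such that for all $B,\rho\ge C$ and $0<\eta\le1$,*
$$\frac{c\,B^2\rho^{1/3}}{\log^{5/3}\rho}\;\le\; n^*(B,\rho)\;\le\; C\,B^2\rho^{1/3}\log^{5/2}(B\rho).$$

**Remark 6.** The overfitting in Theorem 4 requires a wide network. SGD reaches zero loss at every width and from every initialization (Brutzkus et al., 2018). In dimension $d_0$, networks with $2k$ neurons have VC dimension $O(k\log 2k)$ (Bartlett et al., 2019). So on $\mathcal D_n$, with the same $\rho$ and $\eta$, the expected test error tends to zero whenever $k=o(n/\log^2n)$.

## 7 Conclusion

For wide Leaky ReLU networks on linearly separable data, an initialization of scale $\rho$ multiplies the worst-case sample complexity of SGD by $\rho^{1/3}$, up to logarithms. Overfitting arises from the kink of the tangent kernel, and the roughness of the initial function limits it.

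Our bounds match for constant accuracy, fixed $\alpha$ and polynomially large width. We have not determined the optimal dependence on the accuracy or on $\alpha$. We also do not know whether the same exponent holds at intermediate widths, where the error of the kernel approximation exceeds the hinge margin.

## A Appendix

### A.1 Missing Proofs for Section 5

#### A.1.1 Proof of Proposition 1

Let $J(x)=\{j:|\langle g_j,x\rangle|\le\Lambda\|x\|/\sqrt{2k}\}$. Its expected size is at most $\Lambda\sqrt{2k}$. The function $G\mapsto f_G(x)$ is 1-Lipschitz and has mean zero. By Gaussian concentration, Hoeffding's inequality and $\Lambda\ge\sqrt\ell$, the following hold for all $x,x'\in X$ with probability at least $1-5p^2e^{-\ell}\ge1-\delta$:
$$|f_G(x)|\le\sqrt{2\ell},\qquad |J(x)|\le2\Lambda\sqrt{2k},\qquad \big|\langle\nabla f_G(x),\nabla f_G(x')\rangle-K(x,x')\big|\le\Lambda/\sqrt{2k}.$$

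Write $\Delta_t=W_t-G$, and suppose that $ht\le\Lambda$. Up to time $t$, each neuron has moved by at most $\Lambda/\sqrt{2k}$. So only neurons in $J(x)$ can have changed their slope at $x$. Each of these contributes at most $\Lambda/(2k)$ to the error of a linearization. Therefore
$$\big|f_{W_t}(x)-f_G(x)-\langle\nabla f_V(x),\Delta_t\rangle\big|\le\frac{2\Lambda^2}{\sqrt{2k}}\le1\qquad\text{for }V\in\{G,W_t\}.\tag{2}$$
For the same reason, $\langle\nabla f_G(x),\nabla f_{W_{s-1}}(x^{(s)})\rangle$ is within $3\Lambda/\sqrt{2k}$ of $K(x,x^{(s)})$ for $s\le t$. Summing over $s$ and using (2) with $V=G$ gives
$$|f_{W_t}(x)-F_t(x)|\le5\Lambda^2/\sqrt{2k}\le4\Lambda^2/\sqrt k .$$

It remains to show by induction that $ht\le\Lambda$ always. Suppose this holds at time $t$ and another non-zero update occurs. By (2) with $V=W_t$,
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+2h\big(\mu+\sqrt{2\ell}+1\big)+h^2\le\|\Delta_t\|^2+8h\sqrt\ell .$$
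The same holds at earlier times, so $\|\Delta_{t+1}\|^2\le8h(t+1)\sqrt\ell$.

Let $W^*$ have rows $a_jw^*/\sqrt{2k}$, so that $\|W^*\|=\|w^*\|$. Each non-zero update increases the inner product with $W^*$ by at least $\alpha h$. Cauchy–Schwarz gives $h(t+1)\le\beta\|\Delta_{t+1}\|$. Hence $h(t+1)\le8\beta^2\sqrt\ell=\Lambda$. ∎

### A.2 Missing Proofs for Section 6

#### A.2.1 Proof of Lemma 2

By Pajor's lemma (Pajor, 1985), a family of subsets of a finite set shatters at least as many sets as it has members. We therefore bound the probability that a given set $I$ of size $j\ge1$ is shattered.

Suppose $I$ is shattered, and let $c\in\mathbb R^I$ be non-zero. Realize the two subsets $\{i:c_i>0\}$ and $\{i:c_i<0\}$ of $I$. This shows that, on the ball, the function
$$\theta\mapsto\sum_{i\in I}c_i(\langle\theta,v_i\rangle-t_i)$$
takes a non-positive value and a non-negative value, at least one of which is non-zero. It is thus non-constant, so the vectors $(v_i)_{i\in I}$ are linearly independent.

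It also follows that the compact convex image of the ball under $\theta\mapsto(\langle\theta,v_i\rangle-t_i)_{i\in I}$ cannot be strictly separated from $0$, so it contains $0$. Hence $\gamma$ is within distance $s$ of a fixed affine subspace of codimension $j$. The probability of this is at most $(2\pi)^{-j/2}$ times the volume of a $j$-dimensional ball of radius $s$. This product is at most $(es^2/j)^{j/2}$.

With $A=(ps)^{2/3}$, the expected number of shattered sets is therefore at most
$$1+\sum_{j\ge1}\Big(\frac{ep}j\Big)^j\Big(\frac{es^2}j\Big)^{j/2}=1+\sum_{j\ge1}\Big(\frac{eA}j\Big)^{3j/2}\le\Big(\sum_{j\ge0}\frac{(eA)^j}{j!}\Big)^{3/2}\le e^{5A}.\qquad∎$$

#### A.2.2 Proof of Theorem 3

We use two known results.

- **Maurey's lemma** (Pisier, 1981). A convex combination of vectors of norm at most $R$ in a Hilbert space is within $R/\sqrt q$ of an average of $q$ of these vectors, with repetitions allowed.
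- **Yurinskii's coupling** (Pollard, 2002, Chapter 10). Let $\xi_1,\dots,\xi_k$ be independent centered vectors in $\mathbb R^p$, let $t>0$, and put $b=p\,t^{-3}\sum_j\mathbb E\|\xi_j\|^3$. Their sum can be coupled with a centered Gaussian vector of the same covariance so that the distance exceeds $3t$ with probability $O(b(1+|\log b|/p))$.

SGD converges almost surely from every initialization (Brutzkus et al., 2018), so only the test error needs to be bounded.

**Step 1: symmetrization.** Draw $2n$ examples $X=((x_i,y_i))_{i\le2n}$. For each $i\le n$, a fair coin sends one of the indices $i,n+i$ to the training set $S$ and the other to a ghost sample $S'$. Let $\epsilon\ge8/n$. By the Chernoff bound,
$$\mathbb P(\text{test error}>\epsilon)\le2\,\mathbb P(\text{at least }\epsilon n/2\text{ errors on }S').\tag{3}$$
From now on we fix $X$. Apply Proposition 1 with confidence parameter $\delta/8$, so that $\Lambda=O(\beta^2\sqrt{\log(n/\delta)})$. By the assumption on $k$, outside an event of probability $\delta/8$, the final network is within $\mu/8$ on $X$ of a function
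$$f_G+\sum_{i\le2n}c_iK(\cdot,x_i),\qquad\|c\|_1\le\Lambda.\tag{4}$$

**Step 2: the two kernels.** For unit vectors with inner product $z$, (1) reads
$$K=(\kappa_0-\kappa_1\pi/2)z+\kappa_1z\arcsin z=\sum_{p\ge1}b_pz^p,\qquad 0\le b_p=O(p^{-3/2}).$$
Let $\hat\sigma_p$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. The coefficient of $\sigma'$ in degree $p-1$ is $\sqrt p\,\hat\sigma_p$, so $b_p=p\hat\sigma_p^2$. The covariance of $f_G$ is therefore $\sum_{p\ge1}\hat\sigma_p^2z^p=\sum_{p\ge1}(b_p/p)z^p$. For general inputs, both kernels are multiplied by $\|x\|\|x'\|$.

For $\hat x=x/\|x\|$ and an integer $L\ge1$, define
$$\Psi(x)=\|x\|\big(\sqrt{b_p/p}\;\hat x^{\otimes p}\big)_{p\ge1},\qquad
\Theta(x)=\|x\|\big(\mathbf 1_{\{p\le L\}}\sqrt{pb_p}\;\hat x^{\otimes p}\big)_{p\ge1},\qquad
\chi(x)=\|x\|\big(\sqrt{b_p}\;\hat x^{\otimes p}\big)_{p>L}.$$
Then $f_G$ has covariance $\langle\Psi(x),\Psi(x')\rangle$, and
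$$K(x,x')=\langle\Psi(x),\Theta(x')\rangle+\langle\chi(x),\chi(x')\rangle .$$
For an absolute constant $C'\ge1$ we have $\|\Theta(x)\|^2\le C'\sqrt L$ and $\|\chi(x)\|^2\le\tau^2:=C'/\sqrt L$. Choose
$$L=\big\lceil(8\sqrt{C'}\rho)^{4/3}\big\rceil,\qquad r=\Lambda\sqrt{C'}L^{1/4}=O(\Lambda\rho^{1/3}),\qquad q=\lceil\sqrt{rn}\,\rceil.$$
If $r>n$, the claimed bound is trivial. So assume $r\le n$, which gives $q\ge r$.

**Step 3: the initial function.** Pairing neuron $j$ with neuron $k+j$ writes $(f_G(x_i))_{i\le2n}$ as a sum of $k$ independent centered vectors. Their third moments sum to $O(n^{3/2}/\sqrt k)$. Apply Yurinskii's coupling with $t=\mu/24$, so that $b=O(n^{5/2}\rho^3/\sqrt k)$.

We obtain a standard Gaussian vector $\gamma$ in the span of all the $\Psi(x_i)$ and $\Theta(x_i)$, independent of the coins. By the assumption on $k$, outside an event of probability $\delta/8$,
$$|f_G(x_i)-\langle\gamma,\Psi(x_i)\rangle|\le\mu/8\qquad\text{for all }i.$$

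**Step 4: high degrees.** Let $v=\sum_ic_i\chi(x_i)$. By Maurey's lemma, some sum $v'$ of $q$ vectors from $\{0\}\cup\{\pm\Lambda\chi(x_i)/q\}_i$ satisfies $\|v-v'\|^2\le\tau^2\Lambda^2/q$.

As long as some $i$ has $|\langle v-v',\chi(x_i)\rangle|>\tau^2\Lambda/q$, add $\pm\Lambda\chi(x_i)/q$ to $v'$ with the matching sign. Each addition lowers $\|v-v'\|^2$ by at least $\tau^2\Lambda^2/q^2$, so there are at most $q$ additions. The resulting $v'$ belongs to a list of at most $(4n+1)^{2q}$ vectors that depends only on $X$. For every $i$,
$$|\langle v-v',\chi(x_i)\rangle|\le\tau^2\Lambda/r=\sqrt{C'}L^{-3/4}\le\mu/8 .$$

**Step 5: low degrees.** By Maurey's lemma, $\sum_ic_i\Theta(x_i)$ is within $s=r/\sqrt q$ of a member of a list of at most $(4n+1)^q$ vectors that depends only on $X$.

Combine this with (4) and Steps 3 and 4. Outside an event of probability $\delta/4$, the final network is within $3\mu/8$ on $X$ of a function
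$$\tilde F(x)=\langle\theta,\Psi(x)\rangle+H(x),\qquad\|\theta-\gamma\|\le s,$$
where $H$ belongs to a fixed list of at most $(4n+1)^{3q}$ functions.

**Step 6: counting.** Let $\mathcal A$ be the family of sets $\{i:y_i\tilde F(x_i)<\mu/2\}$, over all such $\tilde F$. It is independent of the coins. Since $(2ns)^{2/3}\le2^{2/3}q$, Lemma 2 gives
$$\mathbb E|\mathcal A|\le(4n+1)^{3q}e^{8q}.$$

The set associated with the final network contains every error on $S'$. It contains no training index, since training points have margin at least $\mu$. A fixed set of at least $\epsilon n/2$ indices avoids $S$ with probability at most $2^{-\epsilon n/2}$. By (3),
$$\mathbb P(\text{test error}>\epsilon)\le\delta/2+2(4n+1)^{3q}e^{8q}\,2^{-\epsilon n/2}.$$
This is at most $\delta$ for some $\epsilon=O\big((q\log n+\log(1/\delta))/n\big)$. Substituting $q=O\big(\beta\rho^{1/6}\sqrt n\log^{1/4}(n/\delta)\big)$ completes the proof. ∎

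#### A.2.3 Proof of Theorem 4

In this proof, constants depend only on $\alpha$ and $n$ is large. All $o(\cdot)$ terms are uniform in $\rho$, $k$ and $\eta$. Set
$$N=400n,\qquad\omega=\frac{2\pi}N,\qquad\nu=\frac\omega{\log N},\qquad u=\kappa_1\nu\omega^2,\qquad\varepsilon=\frac1{\log^2N}.$$
For each *site* $i\in\mathbb Z_N$, let $z_i=(\cos i\omega,\sin i\omega)$, in a plane orthogonal to a unit vector $e_0$. The positive examples are the unit vectors
$$x_i=\sqrt{1-\nu^2}\,e_0+\nu z_i .$$

Let $M_{il}=K(x_i,x_l)/u$ and $d_{il}=\|z_i-z_l\|$. The matrix $M$ is positive semidefinite, with entries at most $1/u$. For $\lambda\in\mathbb R_{\ge0}^N$, write $|\lambda|=\sum_l\lambda_l$ and $U_\lambda(i)=\sum_l\lambda_ld_{il}$. For a function $\psi$ on $\mathbb Z_N$, write
$$\partial^2\psi(i)=\psi(i+1)-2\psi(i)+\psi(i-1).$$
We will use the following consequence of convexity. If $\partial^2\psi\ge\kappa$ at the sites $1,\dots,g$, then
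$$\psi(j)\le\max\{\psi(0),\psi(g+1)\}-\tfrac\kappa2\,j(g+1-j)\qquad(1\le j\le g).\tag{5}$$

We first prove three lemmas. The first describes the kernel on the circle.

**Lemma 7.** *We have $M_{il}=\kappa_0/u-\omega^{-2}(d_{il}+O(\nu))$, and for every $\lambda\ge0$,*
$$\partial^2(M\lambda)(i)\ge U_\lambda(i)/5-N\lambda_i.\tag{6}$$
*Moreover, every non-empty $A\subseteq\mathbb Z_N$ carries a probability vector $\pi^A$ such that $M\pi^A$ is constant on $A$ and is at most that constant elsewhere.*

*Proof.* Let $\varphi\in[0,2\pi]$ be the angle from $z_l$ to $z_i$, and put $s=\nu\sin(\varphi/2)=\nu d_{il}/2$. By (1),
$$K(x_i,x_l)=(1-2s^2)(\kappa_0-2\kappa_1\arcsin s)=\kappa_0-\kappa_1\nu d_{il}+E(\varphi).$$
Here $|E|,|E''|=O(\nu^2)$, and both $E$ and $E'$ vanish at $0$ and $2\pi$. This proves the first claim. It also shows that $E$ contributes $O(\nu)$ to the second difference of $M_{il}$ in $i$.

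The second difference of $d_{il}$ is $-2(1-\cos\frac\omega2)d_{il}$ for $i\ne l$, and $4\sin\frac\omega2$ for $i=l$. For $i\ne l$ we also have $\nu=o(d_{il})$. So the second difference of $M_{il}$ is $(\frac14+o(1))d_{il}$ for $i\ne l$, and it is at least $-3/\omega\ge-N$ for $i=l$. This gives (6).

Let $\pi^A$ minimize $\pi^\top M\pi$ over probability vectors on $A$. By optimality, $M\pi^A$ equals some constant $c$ on the support of $\pi^A$ and is at least $c$ on $A$. By (6) it is convex off the support, so by (5) it is at most $c$ everywhere. ∎

The second lemma bounds the curvature of the initial function. This is where the radius $\nu$ is determined.

**Lemma 8.** *There is a constant $C_0\ge1$ such that, with probability at least $0.99-o(1)$, the function $\psi^{\rm in}(i)=(f_G(x_i)-\mu)/u$ satisfies $|\partial^2\psi^{\rm in}|\le C_0$ at all sites.*

*Proof.* Consider one neuron, with coordinate $g^0$ along $e_0$ and component $\bar g$ in the plane. Let $s_i=\sqrt{1-\nu^2}g^0+\nu\langle\bar g,z_i\rangle$. Then
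$$\partial^2s(i)=-2(1-\cos\omega)\nu\langle\bar g,z_i\rangle .$$
Write $\partial^2\sigma(s)(i)=\sigma'(g^0)\,\partial^2s(i)+R_i$. Comparing both $\partial^2\sigma(s)(i)$ and $\sigma'(g^0)\,\partial^2s(i)$ with $\sigma'(s_i)\,\partial^2s(i)$ gives
$$|R_i|\le2\nu\omega\|\bar g\|\,\mathbf 1_{\{|s_i|\le\nu\omega\|\bar g\|\}}+\nu\omega^2\|\bar g\|\,\mathbf 1_{\{|s_i|\le\nu\|\bar g\|\}}.$$
Given $\bar g$, the density of $s_i$ is at most $1/2$. Hence $\mathbb E|R_i|^p\le p!\,(C\nu\omega)^p\,\nu\omega$ for all $p\ge2$, with $C$ an absolute constant.

Pair neurons $j$ and $k+j$ to center these terms, and apply Bernstein's inequality. With probability $1-o(1)$, their contribution to the second difference of $f_G$ is, at every site,
$$O\big((\nu\omega)^{3/2}\sqrt{\log N}+\nu\omega\log N/\sqrt k\big)=O(\nu\omega^2).$$
The remaining contribution is at most $\nu\omega^2\|v\|$ in absolute value, where $v=(2k)^{-1/2}\sum_ja_j\sigma'(g_j^0)\bar g_j$. Since $\mathbb E\|v\|^2\le2$, we have $\|v\|\le15$ with probability at least $0.99$. Dividing by $u$ proves the lemma. ∎

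The third lemma is deterministic. It says that repeatedly raising an approximately lowest training point leaves the function negative at almost all other sites. Let $\mathbf 1_i$ denote the indicator vector of site $i$.

**Lemma 9.** *Let $P\subseteq\mathbb Z_N$ contain two sites $i,l$ with $d_{il}\ge1.98$, and let $|\partial^2\psi^{\rm in}|\le C_0$. Let $h\le\varepsilon u$ and $600C_0\le hT\le N$. Given $i_0,\dots,i_{T-1}\in P$ and reals $b_0,\dots,b_{T-1}$, define*
$$\lambda^t=h\sum_{s<t}\mathbf 1_{i_s},\qquad\psi_t=\psi^{\rm in}+M\lambda^t-b_t .$$
*Suppose that for all $t<T$,*
$$\psi_t(i_t)\le\varepsilon\qquad\text{and}\qquad\psi_t\ge-\varepsilon\ \text{ on }P.\tag{7}$$
*Then $\psi_{T-1}\le-6$ at all but $o(N)$ of the sites outside $P$.*

*Proof.* Put $\pi=\pi^P$, $m_t=\langle\pi,\psi_t\rangle$ and $t_1=\lceil200C_0/h\rceil$. Note that $T\ge2t_1$. Consider the convex energy
$$\mathcal E(\lambda)=\langle\psi^{\rm in},\lambda\rangle+\tfrac12\lambda^\top M\lambda,\qquad\nabla\mathcal E(\lambda)=\psi^{\rm in}+M\lambda .$$
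Let $\xi^t$ minimize $\mathcal E$ over non-negative vectors on $P$ of total mass $th$. Let $c_t$ be the minimum of $\nabla\mathcal E(\xi^t)$ over $P$, and let $A_t\subseteq P$ be the set where it is attained. By optimality, $\xi^t$ is supported on $A_t$.

*Step 1: the mass is spread around the circle.* By the triangle inequality, $\max_PU_\lambda\ge0.99|\lambda|$, and
$$\sum_{i,l}\lambda_i\lambda_ld_{il}\le2|\lambda|\,U_\lambda(j)\qquad\text{for every site }j.\tag{8}$$
The oscillation of $\psi^{\rm in}$ is at most $C_0N^2/4\le10C_0\omega^{-2}$. So by the first claim of Lemma 7, any $i$ that minimizes $\nabla\mathcal E(\lambda)$ over $P$ to within $1$ satisfies
$$U_\lambda(i)\ge0.98|\lambda|-11C_0.$$
This applies to $\xi^t$ at each site of its support, and by (7) to $\lambda^s$ at $i_s$. In the latter case, use the identity $\sum_{i,l}\lambda^t_i\lambda^t_ld_{il}=2h\sum_{s<t}U_{\lambda^s}(i_s)$. In both cases, (8) gives
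$$\min_jU_\lambda(j)\ge0.49(th-1)-11C_0\ge80C_0\qquad\text{for }\lambda\in\{\xi^t,\lambda^t\},\ t\ge t_1.$$
For these $\lambda$, (6) implies
$$\partial^2\nabla\mathcal E(\lambda)\ge15C_0\ge15\qquad\text{off the support of }\lambda.\tag{9}$$
In particular, for $t\ge t_1$, (5) shows that $\nabla\mathcal E(\xi^t)\le c_t$ everywhere, so $A_t=P$. The same argument without $\psi^{\rm in}$ gives $\min_jU_\pi(j)\ge0.49$.

*Step 2: $m_t$ is small on average.* By convexity, $\mathcal E(\xi^{t+1})\ge\mathcal E(\xi^t)+hc_t$. By (7) and $hM_{ii}\le\varepsilon$, we have $\mathcal E(\lambda^{t+1})\le\mathcal E(\lambda^t)+h(b_t+2\varepsilon)$. Since $\lambda^0=\xi^0=0$ and $\mathcal E(\lambda^T)\ge\mathcal E(\xi^T)$, summation gives
$$\sum_{t<T}(c_t-b_t)\le2\varepsilon T.\tag{10}$$
The function $M\pi^{A_t}$ is maximal on $A_t$, which contains the support of $\xi^t$. Since $|\lambda^t|=|\xi^t|$,
$$\langle\pi^{A_t},\psi_t\rangle+b_t=\langle\pi^{A_t},\psi^{\rm in}+M\lambda^t\rangle\le\langle\pi^{A_t},\psi^{\rm in}+M\xi^t\rangle=c_t.$$
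So $c_t-b_t\ge-\varepsilon$ for all $t$, and $c_t-b_t\ge m_t$ for $t\ge t_1$. By (10) and $T\ge2t_1$, the average of $m_t$ over $t_1\le t<T$ is at most $5\varepsilon$.

*Step 3: $m_t$ is small near the end.* Fix $t_0<T$, and for $t\ge t_0$ put $v_t=\lambda^t-\lambda^{t_0}-(t-t_0)h\pi$. Then $v_{t+1}-v_t=h(\mathbf 1_{i_t}-\pi)$. This vector is orthogonal to every function that is constant on $P$, including $M\pi$. By (7),
$$\begin{aligned}v_{t+1}^\top Mv_{t+1}-v_t^\top Mv_t&=2h\langle\mathbf 1_{i_t}-\pi,\;\psi_t-\psi_{t_0}\rangle+h^2(M_{i_ti_t}-\pi^\top M\pi)\\&\le2h\,(m_{t_0}-m_t+3\varepsilon).\end{aligned}$$
Sum over $t_0\le t<T$, using $v_{t_0}=0$ and $M\succeq0$. It follows that the average of $m_t$ over this range is at most $m_{t_0}+3\varepsilon$.

Let $\bar m_j$ be the average of $m_{T-j},\dots,m_{T-1}$. Taking $t_0=T-j-1$ gives
$$(j+1)\bar m_{j+1}=j\bar m_j+m_{T-j-1}\ge j\bar m_j+\bar m_{j+1}-3\varepsilon,$$
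so $\bar m_j\le\bar m_{j+1}+3\varepsilon/j$. Let $J=\lceil N^{-3}/h\rceil$, which is at most $T-t_1$. By Step 2 and $T/J\le N^4$,
$$\bar m_J\le5\varepsilon+3\varepsilon(1+4\log N)=o(1).$$
Fix a time $t\in[T-J,T-1]$ with $m_t\le\bar m_J$. Note that $t\ge t_1$.

*Step 4: the gaps.* Call $i\in P$ *high* if $\psi_t(i)>1$. Since $\psi_t\ge-\varepsilon$ on $P$, the high sites have total $\pi$-mass at most $m_t+\varepsilon=o(1)$. A *gap* is a maximal run of sites outside $P$.

Suppose that $i\in P$ borders a gap with $g$ sites. The function $M\pi$ takes its maximum at every site of $P$. Inside the gap, $\partial^2(M\pi)\ge0.09$ by (6) and Step 1. So (5) and (6) give
$$-N\pi_i\le\partial^2(M\pi)(i)\le-0.045\,g .$$
Thus $g\le23N\pi_i$, and the gaps that border a high site contain $o(N)$ sites in total. In every other gap, (5) and (9) give $\psi_t\le1-15/2$.

Finally, $|\lambda^{T-1}-\lambda^t|\le N^{-3}$. By Lemma 7, the oscillation of $\psi_{T-1}-\psi_t$ is $O(1/N)$. Its value at $i_{T-1}$ is at most $2\varepsilon$ by (7). Hence $\psi_{T-1}\le\psi_t+o(1)$ everywhere, which proves the lemma. ∎

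We now complete the construction and show that SGD satisfies the hypotheses of Lemma 9.

**The initialization.** The law of $f_G(x_0)$ depends only on $k$ and $\alpha$, and it tends to a non-degenerate centered Gaussian as $k\to\infty$. On the event of Lemma 8, $f_G$ varies by $O(\nu)$ over the circle. So there are constants $c_1,C_1>0$ such that, with probability at least $0.48-o(1)$, that event holds and
$$c_1\le f_G(x_i)\le C_1\qquad\text{for all }i.\tag{11}$$

Add $D$ further orthonormal directions $e_1,\dots,e_D$, and let $\bar x_r=(e_0+e_r)/\sqrt2$. As $k\to\infty$, the vector $(f_G(\bar x_r))_{r\le D}$ tends to a centered Gaussian vector. Its coordinates have a common variance and a common correlation in $[0,1)$, and neither depends on $D$. The maximum of such a vector tends to infinity in probability as $D$ grows. We can therefore fix a constant $D$ such that, with probability at least $0.99$,
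$$\max_rf_G(\bar x_r)\ge2(600C_0+C_1)/\alpha^2.\tag{12}$$

**The distribution.** Let $Q=400D\log(100D)$. Choose a constant $\zeta\in(0,1)$ so small that
$$\frac{Q}{Q+1}\,e^{\zeta}+\frac1{Q+1}\,e^{-\alpha^2/2}\le1.\tag{13}$$
The distribution $\mathcal D_n$ gives probability $2\log(100D)/n$ to each example $(\zeta\bar x_r,-1)$. The remaining mass is spread uniformly over the examples $(x_i,+1)$. The dimension is $d_0=D+3$. The vector $w^*=2e_0-(2+\sqrt2/\zeta)\sum_{r\ge1}e_r$ separates the data and has constant norm.

Let $P$ be the set of sites that occur in the training set. With probability at least $0.98-o(1)$, three things hold: every negative example occurs, there are at most $Q$ negative training examples in total, and $P$ contains two sites at distance at least $1.98$.

Apply Proposition 1 to the whole support of $\mathcal D_n$, with $\delta=0.01$. Then $\Lambda=O(\sqrt{\log n})$, SGD converges to zero loss, and at all times
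$$|f_W-F|=O(n^{-3}\log^{-4}n)\le\varepsilon u/2\qquad\text{on the support}.\tag{14}$$
Here $F$ is the kernel approximation at the same time, and we used $\varepsilon u=\Theta(n^{-3}\log^{-3}n)$. The assumption on $\rho$ also gives $h\le\mu\le\varepsilon u$. We now condition on a sample and an initialization for which all the events above hold.

**There are many positive updates.** All slopes of $\sigma$ lie in $[\alpha,1]$. So a non-zero update on $(x,y)$ changes $f_W(x')$ by $hy\langle x,x'\rangle$ times a factor in $[\alpha^2,1]$. All inner products among the $x_i$ and $\bar x_r$ lie in $[1/2,1]$.

Let $T$ and $T_-$ be the numbers of non-zero updates on positive and negative examples. At the end $f_W(\bar x_r)<0$ for every $r$, so $\zeta hT_-\ge\max_rf_G(\bar x_r)$. For $i\in P$, at the end,
$$0<f_W(x_i)\le C_1+hT-\alpha^2\zeta hT_-/2 .$$
By (12), $hT\ge600C_0$. Also $hT\le\Lambda\le N$.

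**Training points never fall far below the threshold.** Let $Y=(\mu-\min_{i\in P}f_W(x_i))/h$. By (11), $Y<0$ initially. A negative update raises $Y$ by at most $\zeta$, and a positive update lowers it by at least $\alpha^2/2$.

The next non-zero update is uniform over the training examples with positive loss. While $Y>0$, it is therefore positive with probability at least $1/(Q+1)$. By (13), $e^Y$ is a supermartingale during each excursion of $Y$ above zero, and it starts the excursion at a value at most $e$. There are at most $\Lambda/h$ excursions. By the maximal inequality and a union bound, with probability at least $0.99$ we have $Y\le1+\log(100\Lambda/h)$ throughout.

The function $h(1+\log(100\Lambda/h))$ is increasing on $(0,1]$, and $h\le n^{-3}\log^{-5}n$. Hence at all times
$$\min_{i\in P}f_W(x_i)\ge\mu-\varepsilon u/2.\tag{15}$$

**Applying Lemma 9.** Let $i_0,\dots,i_{T-1}$ be the sites of the positive updates. Let $\psi_t(i)=(F(x_i)-\mu)/u$, evaluated just before the update at $i_t$. The value $K(x_i,\zeta\bar x_r)$ is positive and does not depend on $i$. So negative updates subtract a constant from $F$ on the circle, and $\psi_t$ has the form required by Lemma 9. Condition (7) follows from the update rule, (14) and (15).

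Thus $\psi_{T-1}\le-6$ at all but $o(N)$ sites outside $P$. The last positive update raises $F$ by at most $h\le\varepsilon u$, and later updates only lower it. At these sites, the final network satisfies
$$f_W(x_i)\le\mu-6u+2\varepsilon u<0 .$$
Since $|P|\le2n=N/200$, these sites have probability at least $0.995-o(1)\ge0.99$ under $\mathcal D_n$. All the events used hold together with probability at least
$$0.48-0.01-0.02-0.01-0.01-o(1)\ge0.4.\qquad∎$$

#### A.2.4 Proof of Corollary 5

The upper bound follows from Theorem 3 with $\delta=1/8$.

For the lower bound, let $n=\lfloor\rho^{1/3}/\log^{5/3}\rho\rfloor$, so that $\rho\ge n^3\log^5n$. Let $m=\lfloor(B/B_0)^2\rfloor$. Take the uniform mixture of $m$ copies of $\mathcal D_n$, placed on disjoint blocks of coordinates. The concatenation of their separators has norm at most $B$.

An example reads and updates only the weights in its own block. Hence, given the number of training examples in a block, the process in that block is SGD on an independent sample from $\mathcal D_n$, started from a Gaussian initialization of scale $\rho$.

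With $mn$ examples in total, Chebyshev's inequality shows that a given block receives between $n/2$ and $2n$ of them with probability at least $1-4/n$. By Theorem 4, for every $k\ge n^6\log^{10}n$, the expected test error is at least $0.99\cdot0.4\cdot(1-4/n)>1/4$. Therefore $n^*(B,\rho)>mn$. ∎
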